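\documentclass[reqno,12pt]{amsart}

\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\Kw{\mathbf{w}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}

\begin{document}

\title[The MLE for SPDEs with fBM: an Elementary Proof]
{An Elementary Proof of Consistency and Asymptotic Normality
of the Maximum Likelihood Estimator for Parabolic Equations
with Additive Fractional Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Cialenco, Lototsky and Posp\'{\i}\v{s}il determined when the drift parameter
of a diagonalizable parabolic equation with additive fractional noise
is recovered by maximum likelihood from a growing number of Fourier
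coefficients. Their proof uses an explicit Laplace transform, Bessel
functions and computer algebra. We give a short proof by It\^{o}'s formula.
A single energy inequality shows that the integrand in the likelihood is
close to an ordinary Ornstein--Uhlenbeck process. The same argument covers
every Hurst parameter in $(0,1)$.
\end{abstract}

\keywords{Energy inequality, fractional Brownian motion,
maximum likelihood, stochastic evolution equations.}
\subjclass[2020]{Primary 60H15; Secondary 62F12, 60G22}

\maketitle

\section{Introduction}

When the drift of a diffusion depends linearly on an unknown parameter,
the error of the maximum likelihood estimator (MLE) is a martingale divided
by its own quadratic variation. This quadratic variation is the
{\em observed information}. The estimator is consistent if the information
tends to infinity, and asymptotically normal if, in addition, the
information obeys a weak law of large numbers.

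For a stochastic partial differential equation, infinite information can be
collected in finite time by observing more and more Fourier coefficients.
For white noise, this was discovered by Huebner et al.\ \cite{HKR} and
developed by Huebner and Rozovskii \cite{HR}; see \cite{Survey} for a survey.
Cialenco, Lototsky and Posp\'{\i}\v{s}il \cite{CLP} treated the equation
\begin{equation}\label{eq}
du(t)+(\mathcal{A}_0+\theta\mathcal{A}_1)u(t)\,dt=dW^H(t),
\quad 0<t\le T,\quad u(0)=0,
\end{equation}
in which $W^H$ is a cylindrical fractional Brownian motion with
$H\ge 1/2$, and $\mathcal{A}_0,\mathcal{A}_1$ have a common orthonormal
eigenbasis, with eigenvalues $\rho_j$ and $\nu_j$ respectively.
Write $\widehat\theta_N$ for the MLE based on the first $N$ Fourier
coefficients of $u$; it is given by \eqref{MLE} below.

The purpose of this note is to give an elementary proof of their main
theorem, in the following form.

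\begin{theorem}\label{th:main}
Let $0<H<1$. Suppose that $\mu_j=\rho_j+\theta\nu_j$ tends to $+\infty$
and that not all $\nu_j$ vanish. Let $J$ be the least index such that
$\mu_j>0$ for all $j\ge J$, and put
$$
A_N=\sum_{j=J}^N\frac{\nu_j^2}{\mu_j}.
$$
Then $\widehat\theta_N\to\theta$ with probability one if and only if
$A_N\to\infty$. In that case $\sqrt{A_N}\,(\widehat\theta_N-\theta)$
converges in distribution to $\mathcal{N}(0,2/T)$.
\end{theorem}

The hypotheses of \cite{CLP} imply these (Remark \ref{rm:hyp}), so the
statement contains \cite[Theorem 3.1 and Corollary 3.2]{CLP}.
The summary of those results in \cite[Theorem 1.1]{CLP} calls the limit
standard Gaussian; for that, the normalization must be $\sqrt{TA_N/2}$.

The proof in \cite{CLP} starts from the Laplace transform of the
information in one coefficient, which Kleptsyna and Le Breton \cite{KLB}
expressed through Bessel functions. The transform is differentiated twice
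by computer algebra, and the resulting asymptotics of the mean and the
variance are used in two strong laws and a central limit theorem for
independent summands.

By self-similarity, the behavior of one coefficient for large $\mu_j$ is a
long-time problem for the fractional Ornstein--Uhlenbeck (OU) process, and
the answer to that problem is known. Brouste and Kleptsyna \cite{BK} and
Bercu et al.\ \cite[Proposition 2]{BCS} study it by Laplace transforms.
Liu et al.\ \cite{LNT} use fractional derivatives and ergodic theory in
H\"older spaces, for $H>1/2$ and more general drifts. For $H<1/2$, see
\cite{BK} and Chiba and Takabatake \cite{CT}.

We use none of these limit theorems. We write the information in a
coefficient with eigenvalue $\mu$ as $\nu^2\int_0^Tq^2dt$, where, for a
standard Brownian motion $B$ and $\alpha=H-\frac12$,
\begin{equation}\label{system}
dq=\Big(-\mu q+\frac{\alpha}{t}\,p\Big)dt+dB,\qquad
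dp=\frac{\alpha}{t}\,q\,dt.
\end{equation}
Up to a time-dependent linear change of variables, this is the
two-dimensional system of \cite{KLB}; we derive it from scratch.
(A similar change of variables is applied to a filtering Riccati equation
by Cai \cite{Cai}.) Our point is that the system need not be solved.
Because $2|\alpha|<1$, It\^{o}'s formula gives $\E(p^2+q^2)(t)\le Ct$
uniformly in $\mu\ge0$. The term $\alpha p/t$ is then negligible for large
$\mu$, and what remains is the ordinary OU equation. A Brownian time change,
a classical device in drift estimation (cf.\ \cite[Chapter 17]{LS}),
finishes the proof. No variance of the information is computed.

Apart from textbook stochastic calculus, the proof relies on one quoted
fact: the martingale property \eqref{NVV}, on which the definition of the
estimator already rests.

\section{Diagonalizable Equations with Additive FBM}

Let $\{h_j,\ j\ge1\}$ be an orthonormal basis of a Hilbert space, and let
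$w_j^H$, $j\ge1$, be independent fractional Brownian motions with
Hurst parameter $H\in(0,1)$, normalized by $\E|w^H_j(t)|^2=t^{2H}$.
The noise in \eqref{eq} is the formal sum $W^H=\sum_jw_j^Hh_j$.

\begin{definition}
Equation \eqref{eq} is {\tt diagonalizable} if
$\mathcal{A}_0h_j=\rho_jh_j$ and $\mathcal{A}_1h_j=\nu_jh_j$
with real $\rho_j,\nu_j$. Its {\tt solution} is the series
$u=\sum_ju_jh_j$, where
\begin{equation}\label{OU}
u_j(t)=-\mu_j\int_0^tu_j(s)\,ds+w_j^H(t),\qquad \mu_j=\rho_j+\theta\nu_j.
\end{equation}
\end{definition}

The estimator involves finitely many $u_j$, so the space in which the
series converges plays no role here. Each $u_j$ is adapted to the
filtration of $w^H_j$ and, like $w_j^H$, is almost surely H\"older
continuous of every order less than $H$. We assume throughout that
\begin{equation}\label{hyp}
\lim_{j\to\infty}\mu_j=+\infty,\qquad \nu_j\ne0\ \text{ for some } j.
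\end{equation}
Without the second condition the equation does not contain $\theta$ and
the estimator is undefined. We always take $N$ so large that
$\nu_j\neq0$ for some $j\le N$.

\begin{remark}\label{rm:hyp}
In \cite{CLP} the equation is parabolic and
$\sum_j(1+|\mu_j|)^{-\gamma}<\infty$ for some $\gamma>0$.
Parabolicity includes a coercivity inequality which, evaluated at $h_j$,
reads $-2\mu_j+\delta\lambda_j^{2m}\le C$ with $\delta,\lambda_j>0$.
So the $\mu_j$ are bounded below. Summability forces $|\mu_j|\to\infty$.
Hence $\mu_j\to+\infty$.
\end{remark}

\section{The Estimator and its Asymptotic Properties}

We keep the notation of \cite{KLB,CLP}. With $\alpha=H-\frac12$, set
$$
k_H(t,s)=\kappa_H^{-1}s^{-\alpha}(t-s)^{-\alpha},\qquad
\Kw_H(t)=\lambda_H^{-1}t^{1-2\alpha},
$$
where $\kappa_H=2H\Gamma(1-\alpha)\Gamma(1+\alpha)$ and
$\lambda_H=2H\Gamma(2-2\alpha)\Gamma(1+\alpha)/\Gamma(1-\alpha)$, and define
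\begin{gather*}
M_j(t)=\int_0^tk_H(t,s)\,dw_j^H(s),\qquad
Z_j(t)=\int_0^tk_H(t,s)\,du_j(s),\\
Q_j(t)=\frac{d}{d\Kw_H(t)}\int_0^tk_H(t,s)u_j(s)\,ds .
\end{gather*}
As usual, the Wiener integrals $M_j$ and $Z_j$ are evaluated path by path,
as improper Stieltjes integrals. Lemma \ref{lm:id} shows that all three
processes are well defined. Norros et al.\ \cite[Section 3]{NVV} prove
that, for every $H\in(0,1)$ and in the filtration of $w^H_j$,
\begin{equation}\label{NVV}
M_j\ \text{ is a continuous martingale with }\
\langle M_j\rangle_t=\Kw_H(t).
\end{equation}
By \eqref{OU},
\begin{equation}\label{dZ}
dZ_j=dM_j-\mu_jQ_j\,d\Kw_H .
\end{equation}
The MLE associated with \eqref{dZ} is
\begin{equation}\label{MLE}
\widehat\theta_N=
-\frac{\sum_{j=1}^N\nu_j\int_0^TQ_j\,(dZ_j+\rho_jQ_j\,d\Kw_H)}
{\sum_{j=1}^N\nu_j^2\int_0^TQ_j^2\,d\Kw_H};
\end{equation}
see \cite[(3.8)]{CLP}, and Tudor and Viens \cite{TV} for the likelihood when
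$H<1/2$. Only formula \eqref{MLE} is used below. Substituting \eqref{dZ},
we get
\begin{equation}\label{err}
\widehat\theta_N-\theta=-\frac{S_N}{I_N},\qquad
S_N=\sum_{j=1}^N\nu_j\int_0^TQ_j\,dM_j,\qquad
I_N=\sum_{j=1}^N\nu_j^2\xi_j,
\end{equation}
where $\xi_j=\int_0^TQ_j^2\,d\Kw_H$.

Theorem \ref{th:main} consists of the next theorem and its corollary.

\begin{theorem}\label{th:conv}
Assume \eqref{hyp}. If $A_N\to\infty$, then $\widehat\theta_N\to\theta$
with probability one. Otherwise, $\widehat\theta_N$ converges with
probability one to a limit that differs from $\theta$ with positive
probability.
\end{theorem}

\begin{proof}
Lemmas \ref{lm:sys}--\ref{lm:lln} in the appendix show that
\begin{equation}\label{key}
\xi_j>0\ \text{a.s.},\qquad \E\xi_j<\infty,\qquad
\varepsilon_j:=\E\Big|\mu_j\xi_j-\frac T2\Big|\to0\quad(j\to\infty).
\end{equation}
Run the martingales $\nu_j\int_0^{\cdot} Q_j\,dM_j$ one after another: with
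$S_0=I_0=0$, put
$$
X\big((j-1)T+t\big)=S_{j-1}+\nu_j\int_0^tQ_j\,dM_j,\qquad
0\le t\le T,\ \ j\ge1.
$$
Since the $w^H_j$ are independent, $X$ is a continuous martingale in the
filtration that reveals $w_1^H,w_2^H,\dots$ in turn. Moreover,
$X(NT)=S_N$, $\langle X\rangle_{NT}=I_N$ and $\E S_N^2=\E I_N<\infty$.
By the Dambis--Dubins--Schwarz theorem \cite[Theorem V.1.7]{RY},
an extension of the probability space carries a standard Brownian motion $W$
with $X=W(\langle X\rangle)$. Thus
\begin{equation}\label{DDS}
\widehat\theta_N-\theta=-\frac{W(I_N)}{I_N}.
\end{equation}

Suppose that $A_N\to\infty$. Then \eqref{key} gives
\begin{equation}\label{LLN}
\E\Big|\frac{I_N}{A_N}-\frac T2\Big|\le
\frac{\E I_{J-1}}{A_N}
+\frac1{A_N}\sum_{j=J}^N\frac{\nu_j^2}{\mu_j}\,\varepsilon_j\to0 .
\end{equation}
So $I_N\to\infty$ in probability and, being nondecreasing, almost surely.
As $W(t)/t\to0$ almost surely when $t\to\infty$, strong consistency follows
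from \eqref{DDS}.

Suppose that $A_N$ is bounded. Since $\mu_j\E\xi_j\to T/2$, the limit
$I_\infty=\lim I_N$ is integrable, and it is positive. The martingale $S_N$
is then bounded in $L_2$, so it converges almost surely and in $L_2$ to some
$S_\infty$ with $\E S_\infty^2=\E I_\infty>0$. Hence
$\widehat\theta_N-\theta\to-S_\infty/I_\infty$, which is nonzero with
positive probability.
\end{proof}

\begin{corollary}
Assume \eqref{hyp}. If $A_N\to\infty$, then
$\sqrt{A_N}\,(\widehat\theta_N-\theta)$ converges in distribution to
$\mathcal{N}(0,2/T)$.
\end{corollary}

\begin{proof}
Put $\tau_N=I_N/A_N$ and $W_N(t)=W(A_Nt)/\sqrt{A_N}$. Then $W_N$ is a
standard Brownian motion, and
$\sqrt{A_N}\,(\widehat\theta_N-\theta)=-W_N(\tau_N)/\tau_N$ by \eqref{DDS}.
For $\eta>0$ and $0<h<T/2$,
\begin{multline*}
\Pr\big(|W_N(\tau_N)-W_N(T/2)|>\eta\big)\\
\le\Pr\big(|\tau_N-T/2|>h\big)
+\Pr\Big(\sup_{|t-T/2|\le h}|W(t)-W(T/2)|>\eta\Big).
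\end{multline*}
By \eqref{LLN}, $\tau_N\to T/2$ in probability. Letting $N\to\infty$ and
then $h\to0$, we see that $W_N(\tau_N)$ converges in distribution to
$\mathcal{N}(0,T/2)$. Division by $\tau_N$ gives the result.
\end{proof}

For elliptic operators in dimension $d$ one typically has
$|\nu_j|\asymp j^{m_1/d}$ and $\mu_j\asymp j^{2m/d}$, where $m_1$ and $2m$
are the orders of $\mathcal{A}_1$ and $\mathcal{A}_0+\theta\mathcal{A}_1$.
In that case $A_N\to\infty$ exactly when $m_1\ge m-d/2$. So the order
condition of \cite{HR,CLP} is the right one for all $H\in(0,1)$.

Diagonalizability is used above to separate the coefficients. We do not
address equations whose coefficients are coupled, a problem raised in
\cite[Section 2.1.3]{Survey}.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\setcounter{theorem}{0}

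It remains to establish \eqref{key}. We fix one coefficient and drop the
index $j$. Recall that $|\alpha|<1/2$. The letter $C$ stands for constants
that do not depend on $\mu$, on $t$, or on the function $f$ below.

The first lemma is a calculus identity. For $H>1/2$ it is the
representation of $Q$ in terms of $Z$ found in \cite{KLB}. We verify it on
monomials.

\begin{lemma}\label{lm:id}
Let $f$ be H\"older continuous on $[0,T]$ of every order less than $H$,
with $f(0)=0$. Let $\max(\alpha,0)<\beta<H$, and let $[f]_\beta$ be the
H\"older seminorm of order $\beta$. Then $z(t)=\int_0^tk_H(t,s)\,df(s)$
exists, is continuous on $(0,T]$, and satisfies
$|z(t)|\le C[f]_\beta\,t^{\beta-2\alpha}$. Moreover,
\begin{equation}\label{id}
\int_0^tk_H(t,s)f(s)\,ds=
\int_0^t\Big(z(r)-\alpha r^{-2\alpha}\int_0^rs^{2\alpha-1}z(s)\,ds\Big)dr.
\end{equation}
\end{lemma}

\begin{proof}
Put $\varphi(x)=k_H(1,x)$. Substitute $s=tx$ and integrate by parts on the
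two halves of $(0,1)$, using $f(tx)$ on the first and $f(tx)-f(t)$ on the
second. The boundary terms at $0$ and $1$ vanish because $\beta>\alpha$, so
\begin{multline*}
t^{2\alpha}z(t)=\varphi(\tfrac12)f(t)-\int_0^{1/2}\varphi'(x)f(tx)\,dx\\
+\int_{1/2}^1\varphi'(x)\big(f(t)-f(tx)\big)dx .
\end{multline*}
Since $|\varphi'(x)|\le C\big(x(1-x)\big)^{-\alpha-1}$, this gives
existence, continuity and the bound.

Both sides of \eqref{id} are therefore linear in $f$ and bounded by
$C[f]_\beta$. As $f$ is H\"older of an order greater than $\beta$, it is a
limit in $[\,\cdot\,]_\beta$ of polynomials vanishing at $0$ (mollify, then
apply the Weierstrass theorem to the derivative). So it suffices to take
$f(s)=s^n$, $n\ge1$. Let $\mathrm{B}$ be Euler's Beta function and
$b=\kappa_H^{-1}\mathrm{B}(n-\alpha,1-\alpha)$. Then
$z(t)=nb\,t^{n-2\alpha}$, and the right side of \eqref{id} equals
$$
\frac{(n-\alpha)\,b}{n+1-2\alpha}\,t^{n+1-2\alpha}
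=\kappa_H^{-1}\mathrm{B}(n+1-\alpha,1-\alpha)\,t^{n+1-2\alpha},
$$
which is the left side.
\end{proof}

\begin{lemma}\label{lm:sys}
In the filtration of $w^H$, there are a standard Brownian motion $B$ and
continuous adapted processes $p,q$ that satisfy \eqref{system} on $(0,T]$
and, almost surely,
$$
|p(t)|+|q(t)|=O(t^\delta)\ \ (t\to0)\ \text{ for every }\delta<\tfrac12,
\qquad \xi=\int_0^Tq^2\,dt>0 .
$$
\end{lemma}

\begin{proof}
Write $d\Kw_H=c^2t^{-2\alpha}dt$ with $c>0$. By \eqref{NVV} and L\'evy's
characterization, $B(t)=c^{-1}\int_0^ts^\alpha\,dM(s)$ is a standard Brownian
motion. Define
$$
p(t)=\frac{\alpha}{c}\,t^{-\alpha}\int_0^ts^{2\alpha-1}Z(s)\,ds,\qquad
q(t)=\frac1c\,t^\alpha Z(t)-p(t).
$$
Apply Lemma \ref{lm:id} to $f=u$. Both $p$ and $q$ are $O(t^{\beta-\alpha})$,
and $\beta-\alpha$ can be taken arbitrarily close to $1/2$. The right side of
\eqref{id} is $c\int_0^tr^{-\alpha}q(r)\,dr$, so $Q=t^\alpha q/c$.
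Hence $\xi=\int_0^Tq^2dt$, and \eqref{dZ} becomes
$dZ=c\,t^{-\alpha}(dB-\mu q\,dt)$. The product rule now gives
$$
dp=\frac\alpha t\,q\,dt,\qquad
d(p+q)=\frac\alpha t\,(p+q)\,dt-\mu q\,dt+dB,
$$
which is \eqref{system}. Finally, $q$ is continuous and has nonzero
quadratic variation, so $\xi>0$.
\end{proof}

The next lemma is the energy inequality.

\begin{lemma}\label{lm:energy}
For every real $\mu$, with $\mu^-=\max(-\mu,0)$,
$$
\E\big(p^2(t)+q^2(t)\big)\le\frac{t\,e^{2\mu^-t}}{1-2|\alpha|},
\qquad 0<t\le T.
$$
In particular, $\E\xi<\infty$.
\end{lemma}

\begin{proof}
Let $R=p^2+q^2$. By \eqref{system} and It\^{o}'s formula,
$$
dR=\Big(\frac{4\alpha}{t}\,pq-2\mu q^2+1\Big)dt+2q\,dB .
$$
The drift is at most $(2|\alpha|/t+2\mu^-)R+1$. So, with
$g(t)=t^{-2|\alpha|}e^{-2\mu^-t}$, the drift of $gR$ is at most
$g(t)\le t^{-2|\alpha|}$. Taking $\delta\in(|\alpha|,1/2)$ in
Lemma \ref{lm:sys}, we see that almost surely $gR\to0$ as $t\to0$ and
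$\int_0^Tg^2q^2dt<\infty$. We can therefore integrate from zero:
$$
0\le g(t)R(t)\le\frac{t^{1-2|\alpha|}}{1-2|\alpha|}+2\int_0^tgq\,dB .
$$
The local martingale on the right is bounded below by a constant on $[0,T]$,
so it is a supermartingale and its mean is at most zero. Take expectations
and divide by $g(t)$.
\end{proof}

\begin{lemma}\label{lm:lln}
For $\mu\ge1$, we have $\E\,|\mu\xi-T/2|\le C\mu^{-1/4}$.
\end{lemma}

\begin{proof}
By the first equation of \eqref{system}, $q=v+y$, where
$$
v(t)=\int_0^te^{-\mu(t-s)}dB(s),\qquad
y(t)=\alpha\int_0^te^{-\mu(t-s)}\,\frac{p(s)}{s}\,ds .
$$
The process $v$ is the ordinary OU process, and $\E v^2(t)\le1/(2\mu)$.
It\^{o}'s formula gives
$\mu\int_0^Tv^2dt-T/2=\int_0^Tv\,dB-v^2(T)/2$, whence
\begin{equation}\label{v}
\E\Big|\mu\int_0^Tv^2dt-\frac T2\Big|
\le\sqrt{\frac{T}{2\mu}}+\frac1{4\mu}.
\end{equation}
For $y$, use Minkowski's inequality, the bound $\E p^2(s)\le Cs$ from
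Lemma \ref{lm:energy}, and $e^{-x}\le x^{-3/4}$ for $x>0$:
$$
\big(\E y^2(t)\big)^{1/2}
\le C\mu^{-3/4}\int_0^t(t-s)^{-3/4}s^{-1/2}ds
\le C\mu^{-3/4}t^{-1/4}.
$$
Thus $\|y\|\le C\mu^{-3/4}$ and $\|v\|\le C\mu^{-1/2}$ in the norm of
$L_2(\Omega\times(0,T))$. By the Cauchy--Schwarz inequality,
$$
\mu\,\E\int_0^T|q^2-v^2|\,dt\le\mu\,\|y\|\,\big(\|y\|+2\|v\|\big)
\le C\mu^{-1/4}.
$$
Together with \eqref{v}, this proves the lemma. Since $\mu_j\to+\infty$,
it also completes the proof of \eqref{key}.
\end{proof}

\end{document}
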